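# Short Proofs of the Characterizations of Consistent Rank-Breakings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-breaking turns a full ranking into pairwise comparisons by keeping those made at prescribed pairs of positions. Azari Soufiani, Parkes, and Xia determined the consistent breakings for the Plackett-Luce model, for its flipped version, and for symmetric location families, and they proved a trichotomy for single-edge breakings. We give short, self-contained proofs of all these results. For Plackett-Luce, one limit yields a divisibility condition on vertex degrees, and this settles the problem. For general location families, one union bound shows that a consistent breaking is determined by its edges between adjacent positions. The proofs need no induction on the number of alternatives and no tail estimates.

## 1 Introduction

Consider agents who rank $m$ alternatives according to a parametric model. Pairwise comparisons are usually easier to fit than full rankings, so it is attractive to fix a graph $G$ on the positions $1,\dots,m$ and keep only the comparisons along its edges. This selection can distort the odds that one alternative beats another. The breaking $G$ is *consistent* if it never does.

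Azari Soufiani, Parkes, and Xia [2] characterized the consistent breakings for several location families of Random Utility Models (RUMs). Their proofs combine four lemmas with inductions on $m$ and case analyses. Most of the work lies in excluding the single edge $\{1,m\}$. For this they condition on a rare reversal of two utilities, estimate where those utilities then lie, and choose accordingly between two parameter configurations.

**Our Contributions.** We reprove the three main results of [2] at full strength.

1. For the Plackett-Luce model (PL), the consistent breakings are exactly the unions of position-$k$ breakings (Theorem 1). The proof is a direct computation. It does not pass to smaller models, and the edge $\{1,m\}$ plays no special role. The flipped Gumbel case follows by reflection (Theorem 2).
2. For symmetric utility distributions with full support, no breaking other than the full one is consistent (Theorem 3).
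3. At most one single-edge breaking is consistent, and it is $\{1,2\}$ or $\{m-1,m\}$ (Theorem 5). Here we drop the assumption of [2] that all utility distributions have the same shape.

Results 2 and 3 follow in a few lines from Lemma 3, which says that the adjacent edges determine a consistent breaking. The same lemma gives the three-alternative test of [2] (Theorem 4).

**Related Work and Comparisons.** Breakings were introduced by Azari Soufiani, Chen, Parkes, and Xia [1], who proved the "if" direction of Theorem 1. We keep three elementary observations from [1, 2]: linearity, reflection, and restriction to an interval of positions. All three are proved below.

Khetan and Oh [3] build on the PL characterization to treat partial orders. Zhao and Xia [7] prove analogous characterizations for weighted breakings and composite likelihood estimators, covering PL and a subclass of symmetric RUMs. Like [2], they argue by reduction to fewer alternatives. Edge weights, and the reflection of a weighted triple that we use in Theorem 3, already appear in their work. Taking all PL parameters but one to be equal is also a familiar device; see, for example, [6].

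What is new here, to our knowledge, is the degree argument for Theorem 1, together with Lemma 3 and its proof.

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge2$ alternatives. In a ranking, $r(a)$ denotes the position of $a$, with position $1$ at the top. We write $a\succ b$ when $r(a)<r(b)$.

**Random Utility Models.** A *location family* $\mathcal M$ is specified by independent random variables $(\varepsilon_a)_{a\in\mathcal A}$ with densities, which need not be identical. Given $\vec\gamma\in\mathbb R^{\mathcal A}$, the alternatives are ranked in decreasing order of the utilities $\gamma_a+\varepsilon_a$. A common shift of the parameters has no effect, so we do not normalize them. Each subset $S\subseteq\mathcal A$ inherits a location family, the *model on $S$*.

We say that $\mathcal M$ has *full support* if every $\varepsilon_a$ has support $(-\infty,\infty)$. Every ranking then has positive probability. The *flipped* model $\mathcal M^*$ replaces each $\varepsilon_a$ by $-\varepsilon_a$. We call $\mathcal M$ *symmetric* if every density is even, so that $\mathcal M^*=\mathcal M$.

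**The Plackett-Luce Model.** PL [4, 5] is the location family with Gumbel densities $e^{-x}e^{-e^{-x}}$. We use only its standard sequential description (see, e.g., [7, Example 1]). The positions are filled from the top, and each remaining alternative $a$ is drawn with probability proportional to $\theta_a=e^{\gamma_a}$.

## 3 Breakings

A *breaking* is a graph $G$ on the positions $\{1,\dots,m\}$ with at least one edge. From a ranking, it outputs every comparison $a\succ b$ with $\{r(a),r(b)\}\in G$. Three kinds appear in the theorems.

- The **full breaking** contains all edges.
- The **position-$k$ breaking** is $G_P^k=\{\{k,j\}:j>k\}$, for $k<m$.
- The **position\*-$k$ breaking** is $G_{P^*}^k=\{\{i,k\}:i<k\}$, for $k>1$.

To add and subtract breakings, we identify each graph with its $0/1$ edge indicator and allow arbitrary real *weightings* $w=(w_{ij})_{i<j}$. Suppressing the dependence on $\vec\gamma$, put

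$$p^{ab}=\Pr(a\succ b),\qquad f_w^{ab}=\sum_{i<j}w_{ij}\Pr\big(r(a)=i,\ r(b)=j\big).$$

For a breaking $G$, the number $f_G^{ab}$ is the probability that $G$ outputs $a\succ b$.

**Definition 1.** *A weighting $w$ is* consistent *if, for all $\vec\gamma$ and all $a\neq b$,*

$$f_w^{ab}\,p^{ba}=f_w^{ba}\,p^{ab}.\tag{1}$$

Condition (1) is linear in $w$, and the full breaking has $f^{ab}=p^{ab}$. Hence **the consistent weightings form a vector space that contains the constant weightings.**

**Remark:** Condition (1) is the equality of odds that [2] works with when excluding the edge $\{1,m\}$. It says that $f_G^{ab}/(f_G^{ab}+f_G^{ba})=p^{ab}$. Definition 2 in the manuscript version of [2] omits the denominator, which must be understood. Without it, summing over all $a\ne b$ would force $G$ to have $\binom m2$ edges in every model, contrary to the PL characterization.

## 4 Which Breakings Are Consistent for PL?

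**Theorem 1.** *The consistent breakings for PL are exactly the unions of position-$k$ breakings.*

*Proof.* Fix $a\ne b$ and $k<m$, and condition on the first $k-1$ draws. If $a$ or $b$ has been drawn, then $G_P^k$ does not compare them. Otherwise it outputs $a\succ b$ exactly when $a$ is drawn next, and $b\succ a$ exactly when $b$ is. So $w=G_P^k$ satisfies

$$\theta_b\,f_w^{ab}=\theta_a\,f_w^{ba}.\tag{2}$$

The graphs $G_P^k$ partition the complete graph, so summing over $k$ gives $\theta_b\,p^{ab}=\theta_a\,p^{ba}$. Thus (1) and (2) are equivalent for PL, and every union of position-$k$ breakings is consistent.

Conversely, let $G$ be consistent, and delete from it every position-$k$ breaking that it contains. By linearity, the remaining graph $H$ satisfies (2). Suppose that $H$ has an edge, and let $k$ be its smallest non-isolated vertex. Let $d_i^+$ and $d_i^-$ count the neighbors of $i$ in $H$ that are larger and smaller than $i$, respectively. Since $H$ does not contain $G_P^k$,

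$$0<d_k^+<m-k.\tag{3}$$

Fix $a$, take $\theta_a=t$ and $\theta_b=1$ for all $b\ne a$, and put $\pi_i=\Pr(r(a)=i)$. When $a$ is in position $i$, it wins $d_i^+$ of the comparisons output by $H$ and loses $d_i^-$ of them. Summing (2) over $b\neq a$ therefore gives

$$\sum_{i\ge k}\pi_i\,d_i^+=t\sum_{i\ge k+1}\pi_i\,d_i^-.\tag{4}$$

By the sequential description of PL,

$$\pi_i=\frac{t}{t+m-i}\prod_{j=1}^{i-1}\frac{m-j}{t+m-j},\qquad\text{so}\qquad\frac{\pi_{i+1}}{\pi_i}=\frac{m-i}{t+m-i-1}.$$

Divide (4) by $\pi_k$ and let $t\to\infty$. Only the first term on each side survives, and we obtain

$$d_k^+=(m-k)\,d_{k+1}^-.$$

So $m-k$ divides $d_k^+$, contradicting (3). Hence $H$ has no edges. $\square$

## 5 Which Breakings Are Consistent for Other Location Families?

### 5.1 Three Core Lemmas

The first two lemmas are the reflection and restriction observations of [2]. For a weighting $w$, define its reflection by $w^*_{ij}=w_{m+1-j,\,m+1-i}$.

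**Lemma 1.** *If $w$ is consistent for $\mathcal M$, then $w^*$ is consistent for $\mathcal M^*$.*

*Proof.* Negating all utilities reverses the ranking. So $f_{w^*}^{ab}$ and $p^{ab}$ for $\mathcal M^*$ at $-\vec\gamma$ equal $f_w^{ba}$ and $p^{ba}$ for $\mathcal M$ at $\vec\gamma$. This exchanges the two sides of (1). $\square$

For $i<j$, let $w_{[i,j]}$ be the restriction of $w$ to the positions $i,\dots,j$, renumbered from $1$.

**Lemma 2.** *If $w$ is consistent, then $w_{[i,j]}$ is consistent for the model on any set $S$ of $j-i+1$ alternatives.*

*Proof.* Fix the parameters on $S$. Give $i-1$ of the other alternatives the parameter $t$, and the remaining $m-j$ the parameter $-t$. As $t\to\infty$, the probability that $S$ occupies positions $i,\dots,j$ tends to $1$, while the order within $S$ does not depend on $t$. So for $a,b\in S$, equation (1) for $w$ converges to equation (1) for $w_{[i,j]}$. $\square$

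The third lemma replaces both the tail estimates and the inductions of [2]. Call the pairs $\{k,k+1\}$ *adjacent*.

**Lemma 3.** *In a location family with full support, two consistent weightings that agree on all adjacent pairs are equal.*

*Proof.* Suppose that their difference $w$ is nonzero. Choose $w_{ij}\ne0$ with $j-i$ minimal, so that $j-i\ge2$. Apply Lemma 2 to $[i,j]$ and divide by $w_{ij}$. This gives a model on at least three alternatives in which the single edge joining the first and last positions is consistent. We work in that model.

Fix an alternative $a$, let $b$ range over the others, and put

$$\lambda=\Pr(a\text{ is last}),\qquad \mu=\Pr(a\text{ is neither first nor last}),$$

$$c_b=f^{ab}+f^{ba}=\Pr(a\text{ and }b\text{ occupy the two ends, in either order}).$$

Then $\sum_b c_b=1-\mu$. By (1), $c_b\,p^{ba}=f^{ba}=\Pr(b\text{ is first and }a\text{ is last})$, so $\sum_b c_b\,p^{ba}=\lambda$. Therefore

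$$\lambda\mu=\sum_b c_b\,(p^{ba}-\lambda)=\sum_b c_b\Pr(b\succ a\text{ and }a\text{ is not last})\ \ge\ \mu\min_b c_b.$$

The inequality is a union bound: if $a$ is at neither end, then one of the events in the last sum occurs. Full support gives $\mu>0$, so $\lambda\ge\min_b c_b$.

Now let $\gamma_a\to\infty$ with the other parameters fixed. Then $\lambda\to0$, while each $c_b$ tends to the probability that $b$ is last among the alternatives other than $a$. These limits are positive by full support, a contradiction. $\square$

### 5.2 The Characterizations

**Theorem 2.** *The consistent breakings for the flipped Gumbel model PL\* are exactly the unions of position\*-$k$ breakings.*

*Proof.* Apply Lemma 1 in both directions to Theorem 1, noting that $(G_P^k)^*=G_{P^*}^{m+1-k}$. $\square$

From now on, we write a weighting on three positions as $(w_{12},w_{23},w_{13})$.

**Theorem 3.** *In a symmetric location family with full support, a breaking is consistent if and only if it is full.*

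*Proof.* The full breaking is always consistent. Let $w$ be any consistent breaking, let $1\le k\le m-2$, and write $w_{[k,k+2]}=(x,y,z)$. By Lemmas 2 and 1, both $(x,y,z)$ and $(y,x,z)$ are consistent for the model on any three alternatives. Their sum $(x+y,\,x+y,\,2z)$ agrees with a constant weighting on the adjacent pairs, so Lemma 3 gives $x+y=2z$. Since $x,y,z\in\{0,1\}$, this forces $x=y$.

Thus all adjacent pairs have the same weight in $w$. By Lemma 3, $w$ is constant. It has an edge, so it is full. $\square$

In particular, Theorem 3 covers normal distributions with arbitrary fixed variances.

**Theorem 4.** *Consider a location family with full support. If the model on some three alternatives has no consistent breaking besides the full one, then neither does the whole model.*

*Proof.* Let $w$ be a consistent breaking. By Lemma 2, every $w_{[k,k+2]}$ is $(0,0,0)$ or $(1,1,1)$. So all adjacent pairs have the same weight, and $w$ is full by Lemma 3. $\square$

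**Theorem 5.** *In a location family with full support and $m\ge3$, the set of edges that form a consistent single-edge breaking is exactly one of*

$$\emptyset,\qquad\{\{1,2\}\},\qquad\{\{m-1,m\}\}.$$

*Proof.* A non-adjacent single edge agrees with the zero weighting on all adjacent pairs, so it is inconsistent by Lemma 3.

Fix three alternatives. In the model on them, $(1,0,0)$ and $(0,1,0)$ cannot both be consistent, because Lemma 3 would make their sum equal to $(1,1,1)$. By Lemma 2, a consistent edge $\{k,k+1\}$ makes $(1,0,0)$ consistent if $k<m-1$, and makes $(0,1,0)$ consistent if $k>1$. This excludes $1<k<m-1$, and it shows that $k=1$ and $k=m-1$ cannot both occur. $\square$

For $m=2$ there is only one breaking, and the last two possibilities coincide.

**Example 1.** *All three possibilities in Theorem 5 occur. Normal distributions give the first by Theorem 3, PL\* gives the second by Theorem 2, and PL gives the third by Theorem 1.*

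**Remark:** Lemma 3 also extends Theorem 1 to real weights. A weighting $w$ that is consistent for PL agrees with $\sum_k w_{k,k+1}\,G_P^k$ on the adjacent pairs, and hence everywhere.

## 6 Future Work

By Lemma 3, the consistent weightings of a location family with full support form a space of dimension between $1$ and $m-1$. PL and PL\* attain the upper bound. It would be interesting to determine which dimensions occur, and whether Lemma 3 has an analogue for partial orders.

## References

[1] Hossein Azari Soufiani, William Z. Chen, David C. Parkes, and Lirong Xia. Generalized method-of-moments for rank aggregation. In *Advances in Neural Information Processing Systems 26 (NIPS)*, 2013.

[2] Hossein Azari Soufiani, David C. Parkes, and Lirong Xia. Computing parametric ranking models via rank-breaking. In *Proceedings of the 31st International Conference on Machine Learning (ICML)*, PMLR 32(1):360–368, 2014. Theorems 1–5 above correspond to Theorems 3–7 of the manuscript version.

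[3] Ashish Khetan and Sewoong Oh. Data-driven rank breaking for efficient rank aggregation. *Journal of Machine Learning Research*, 17:1–54, 2016.

[4] R. Duncan Luce. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[5] Robin L. Plackett. The analysis of permutations. *Journal of the Royal Statistical Society, Series C*, 24(2):193–202, 1975.

[6] Zhibing Zhao, Peter Piech, and Lirong Xia. Learning mixtures of Plackett-Luce models. In *Proceedings of the 33rd International Conference on Machine Learning (ICML)*, 2016.

[7] Zhibing Zhao and Lirong Xia. Composite marginal likelihood methods for random utility models. In *Proceedings of the 35th International Conference on Machine Learning (ICML)*, 2018. arXiv:1806.01426.
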